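\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{times,amsmath,amssymb,booktabs}
\usepackage[margin=1.3in]{geometry}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newenvironment{proof}{\noindent\textit{Proof.}}{\hfill$\square$\medskip}
\numberwithin{equation}{section}

\title{The limits of double robustness for interventional disparity
indirect effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An interventional disparity indirect effect measures the change in risk
when exposed subjects receive a mediator distributed as among comparable
unexposed subjects. Rytgaard, M\o ller and Gerds gave a doubly robust
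estimator of the effect among the exposed. They left open the robustness
of the full-population effect, which behaved differently in their
simulations. We settle this for all estimators and all smooth
parametrizations of the law of the data given the covariates. We take a
binary outcome, a mediator with $K$ levels and unrestricted covariates,
and require consistency to be uniform under strict positivity. For the
full-population effect, two locally variation independent nuisance
parameters that each suffice for consistent estimation exist if and only
if $K\ge4$. Among the exposed they exist for every $K$. For a binary
mediator we also find every nuisance parameter that suffices among the
exposed. Where the conditional effect is nonzero there are exactly nine
minimal choices, and a single estimator makes use of all nine. With a
binary mediator and a right-censored outcome on $M$ discrete time points,
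a smooth nuisance parameter needs at least $2M$ real components. At a
generic law this number is attained in exactly $2^{2M-1}$ ways with
competing risks, and in exactly $2(M!)^2$ ways without them.
\end{abstract}

\section{Introduction}

Suppose that covariates $W$, a binary exposure $A$, a mediator $Z$ and an
outcome $Y$ are recorded in this order. The exposure, such as low income,
may be beyond the reach of any intervention, while a policy can still act
on $Z$. The interventional disparity indirect effect is the change in
risk that results from giving exposed subjects the mediator distribution
of unexposed subjects with the same covariates. Micali et al.\ (2018)
average this change over the covariates of the full population, and
Rytgaard et al.\ (2023) over those of the exposed. The estimator of
Rytgaard et al.\ is consistent if either the mediator distribution
$\gamma$, or both the exposure propensity $\pi$ and the outcome
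regression $Q$, are estimated consistently. In their simulations a
correct $\gamma$ was not enough for the full-population effect, and they
leave the explanation open.

Such a failure need not be final. A parameter can lack double robustness
in one parametrization and have it in another, as happens for the
conditional odds ratio (Robins and Rotnitzky, 2001; Chen, 2007). For the
same reason, the two conditions known among the exposed need not be the
only ones. To find out how far these results can be improved, one has to
let both the estimator and the nuisance parameters vary.

We do this for nuisance parameters that are functions of the conditional
law of the remaining variables given $W$. We say that such a parameter
suffices if a correct working model for it permits uniformly consistent
estimation under strict positivity. Our main result concerns a binary
outcome and a mediator with $K$ levels. If $K=2$ or $K=3$, the
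full-population effect has no two smooth nuisance parameters that each
suffice and that are variation independent, even locally. If $K\ge4$ it
does. Among the exposed, and among the unexposed, such a pair always
exists. The full-population effect is, up to sign, the mediation formula
for the natural indirect effect, so the result applies to that parameter
too.

We then take the binary mediator of Rytgaard et al.\ and give a necessary
and sufficient condition for an arbitrary nuisance parameter to suffice
among the exposed. Where the conditional effect is nonzero, their two
conditions extend to nine and no further. For censored outcomes in
discrete time we find the least number of functions that a smooth
nuisance parameter must comprise and, at generic laws, all ways of
attaining it. Without competing risks there are factorially many, whereas
sequential double robustness supplies exponentially many.

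Sections \ref{sec:setting} and \ref{sec:target} define the estimands and
the robustness notions, and review earlier work. Section
\ref{sec:problem} contains the lower bound and the two theorems for
uncensored outcomes. Section \ref{sec:estimation} constructs an estimator
that matches them. Section \ref{sec:event} treats censoring and competing
risks, and Section \ref{sec:discussion} discusses what remains open.

\section{Setting and notation}\label{sec:setting}

The data are $n$ independent copies of $O=(W,X)$, where $W\in\R^d$ has an
unrestricted distribution and $X=(A,Z,Y)$. The variables $A$ and $Y$ are
binary, and $Z\in\{0,\ldots,K-1\}$ with $K\ge2$.

\begin{example}
In the emergency call application of Rytgaard et al.\ (2023), exposed
callers are those who report no chest pain, $Y$ indicates death, and $Z$
indicates that an ambulance is sent. Distinguishing urgent from non-urgent
ambulances would give $K=3$.
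\end{example}

Let $p(w)$ be the vector of cell probabilities of $X$ given $W=w$. It lies
in the open simplex $\cS$, and $\cS_\eps$ denotes the subset on which all
cells have probability at least $\eps$. We use the linear forms
\[
a_z=p(A=0,Z=z),\qquad b_z=p(A=1,Z=z),\qquad u_z=p(A=1,Z=z,Y=1),
\]
and their sums $a,b,u$ over $z$. The following functions of $p$ are
homogeneous of degree zero.
\begin{center}
\begin{tabular}{ll}
\toprule
$r=b/a$ & odds of exposure, equivalent to $\pi$\\
$\gamma(z\mid0)=a_z/a$, $\ \gamma(z\mid1)=b_z/b$ & mediator distributions\\
$o_z=a_z/b_z$ & odds of being unexposed given $Z=z$\\
$Q_z=u_z/b_z$ & risk of the exposed given $Z=z$\\
$\eta=\sum_zQ_z\gamma(z\mid0)$ & risk of the exposed under the intervention\\
$\bar Q=\sum_zQ_z\gamma(z\mid1)=u/b$ & risk of the exposed without it\\
\bottomrule
\end{tabular}
\end{center}
For $K=2$ we also write $g_0=\gamma(1\mid0)$, $g_1=\gamma(1\mid1)$ and
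$\kappa=r(Q_1-Q_0)$. The conditional effect $\eta-\bar Q$ then equals
$(Q_1-Q_0)(g_0-g_1)$.

\section{Target parameters}\label{sec:target}

Fix weights $\alpha,\beta\ge0$, not both zero, for the unexposed and the
exposed. Put $\ell=\alpha a+\beta b$ and $F=\ell\,(\eta-\bar Q)$, and
define
\begin{equation}\label{eq:target}
\Psi^{\alpha,\beta}(P)=\frac{\EE\,F(p(W))}{\EE\,\ell(p(W))}.
\end{equation}
The effect among the exposed is $\Psi^{0,1}$. Its causal interpretation is
given in Lemma 1 of Rytgaard et al.\ (2023). The full-population effect of
Micali et al.\ (2018) is, up to sign, $\Psi^{1,1}$. Our results concern
the statistical parameters \eqref{eq:target}.

\subsection{Adequate nuisance parameters and doubly robust pairs}

A \emph{nuisance parameter} is any map $\theta$ defined on $\cS$, and a
working model restricts the function $w\mapsto\theta(p(w))$. We consider
the smallest working model of practical relevance, which says that this
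function is an unknown constant. Let $\mathcal M_\eps(\theta)$ be the set
of laws under which $p(W)$ lies almost surely in $\cS_\eps$ and in one
level set of $\theta$. We call $\theta$ \emph{adequate} if, for every
$\eps>0$,
\[
\mathcal R_{n,\eps}(\theta)=\inf_{\hat\psi}\sup_{P\in\mathcal M_\eps(\theta)}
\EE_P\big|\hat\psi-\Psi^{\alpha,\beta}(P)\big|\longrightarrow0 .
\]
If $\theta$ is not adequate, then no working model for it that contains
the constants permits uniformly consistent estimation. Uniformity is what
gives the question content, because pointwise consistency is possible
without any model (Robins and Ritov, 1997).

A \emph{doubly robust pair} consists of two adequate $C^\infty$ maps
$\theta:\cS\to\R^k$ and $\theta':\cS\to\R^{k'}$ such that the range of
$(\theta,\theta')$ contains an open set. This is a local form of variation
independence. Some such condition is needed, since otherwise one could
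take $\theta'=\theta$.

\subsection{Robustness results in related literature}

Tchetgen Tchetgen and Shpitser (2012) estimate the mediation formula
consistently when two of $\pi,\gamma,Q$ are correct. Zhou (2022) works
with the odds $o_z$ and with iterated regressions such as $\eta$, and Qi
and Zhang (2026) propose quadruply robust estimators. Sequential double
robustness offers a choice between a weight and a regression at each stage
of a longitudinal study (Molina et al., 2017; Luedtke et al., 2017;
Rotnitzky et al., 2017). The sufficiency of most conditions below is an
instance of that idea, applied separately at each level of $Z$. Our
contribution lies chiefly in the converse statements.

Robins and Rotnitzky (2001) and Ying (2024) give conditions for a doubly
robust estimating function to exist in a given parametrization, and Ying
points out the role of convexity. We know of no earlier result that
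excludes double robustness for a mediation parameter in all smooth
parametrizations, or that lists all its adequate nuisance parameters.

\section{Statistical estimation problem}\label{sec:problem}

The function $F$ is rational and homogeneous of degree one. We call a
linear subspace that meets $\cS$ a \emph{flat} if $F$ coincides on it with
a linear form. The next lemma turns adequacy into a question about flats.
Its proof uses the device of Robins and Ritov (1997) of drawing the
conditional law at random for each covariate value.

\begin{lemma}[Lower bound]\label{lem:lower}
Let $p_1,\ldots,p_k\in\cS_\eps$ lie in one level set of $\theta$, and let
$\bar p=\sum_i\lambda_ip_i$ be a convex combination. Then, for every $n$,
\begin{equation}\label{eq:lower}
\mathcal R_{n,\eps}(\theta)\ge
\frac{\big|\sum_i\lambda_iF(p_i)-F(\bar p)\big|}{2\,\ell(\bar p)} .
\end{equation}
Moreover, $\theta$ is adequate if and only if each of its level sets spans
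a flat.
\end{lemma}

\begin{proof} See Appendix \ref{app:lower}. \end{proof}

\begin{example}
Take $K=2$, $g_0=3/4$, $g_1=1/4$ and $Q_0=3/4$. Let $(\pi,Q_1)$ be
$(1/4,3/4)$ under $p_1$ and $(3/4,1/4)$ under $p_2$, and use equal
weights. For the full population, the average of $F(p_1)$ and $F(p_2)$ is
$-1/8$, while $F(\bar p)=-3/16$. Thus a correct model for $\gamma$ leaves
a minimax error of at least $1/32$ at every sample size, for
$\eps\le1/64$. Among the exposed the numerator in \eqref{eq:lower} is
zero.
\end{example}

\begin{thm}[Existence of a doubly robust pair]\label{thm:pair}
The parameter $\Psi^{\alpha,\beta}$ has a doubly robust pair if and only
if $\alpha\beta=0$ or $K\ge4$.
\end{thm}

\begin{proof} See Appendix \ref{app:pair}. \end{proof}

For $K\ge4$ the pair consists of the familiar weighting parameters
$((o_z)_z,r)$ and regression parameters $((Q_z)_z,\eta,\bar Q)$. These are
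adequate for every $K$, but for $K\le3$ they constrain each other. For
example, when $K=2$ and the conditional effect is nonzero, each of them
determines $\gamma$. The theorem says that no smooth reparametrization
removes this overlap. For $K=2$ the obstruction is that the Hessian of $F$
has odd rank. For $K=3$ the Hessian does not rule out a pair, and the
obstruction comes from the poles of $F$.

The next theorem places no regularity condition on $\theta$.

\begin{thm}[All adequate nuisance parameters among the exposed]
\label{thm:nine}
Let $K=2$. A nuisance parameter is adequate for $\Psi^{0,1}$ if and only
if, on each of its level sets, one of the following lists is constant:
\begin{enumerate}
\item[(I)] $g_1$, and one of $g_0,\kappa$;
\item[(II)] one of $Q_0,o_0$, one of $Q_1,o_1$, and one of $r,\eta$.
\end{enumerate}
Through each $p\in\cS$ with $\eta\ne\bar Q$ there are exactly nine maximal
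flats. They are spanned by the level sets of these ten lists, with
$(o_0,o_1,r)$ left out.
\end{thm}

\begin{proof} See Appendix \ref{app:nine}. \end{proof}

The lists $(g_1,g_0)$ and $(Q_0,Q_1,r)$ are the two conditions in Theorem
4.2 of Rytgaard et al.\ (2023). The list $(g_1,\kappa)$ needs neither the
baseline risk nor the mediator distribution of the unexposed. The list
$(o_0,o_1,\eta)$ can be correct when all of $\pi$, $\gamma$ and $Q$ are
wrong. The following corollary accounts for the pattern of bias in their
Table 1, and shows that no other estimator avoids it uniformly.

\begin{cor}\label{cor:blocks}
Let $K=2$. A subset of $\{\pi,\gamma,Q\}$ is adequate for $\Psi^{0,1}$ if
and only if it contains $\gamma$ or both $\pi$ and $Q$. It is adequate for
$\Psi^{1,1}$ if and only if it has at least two members.
\end{cor}

\begin{proof} See Appendix \ref{app:nine}. \end{proof}

\section{Estimation under several working models}\label{sec:estimation}

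We now show that the adequate lists remain useful when they vary with $w$
and we do not know which one is modelled correctly. Call a list
$\theta=(\theta_1,\ldots,\theta_k)$ \emph{triangular} if
\begin{equation}\label{eq:triangular}
\theta_i(p)=\frac{\nu_i\big(p;\theta_1(p),\ldots,\theta_{i-1}(p)\big)}
{\delta_i(p)},\qquad F(p)=L\big(p;\theta(p)\big).
\end{equation}
Here $\nu_i(\cdot\,;\vartheta)$ and $L(\cdot\,;\vartheta)$ are linear forms
with coefficients smooth in $\vartheta$, and $\delta_i$ is a linear form
that is positive on $\cS$. Define the residuals
$R_i(p;\vartheta)=\nu_i(p;\vartheta_1,\ldots,\vartheta_{i-1})
-\vartheta_i\delta_i(p)$. The level set $\{\theta=\vartheta\}$ is the part
of $\cS$ in the subspace $\{R(\cdot\,;\vartheta)=0\}$, on which
$F=L(\cdot\,;\vartheta)$. So triangular lists are adequate, and they can
be fitted from the conditional moment equations $R=0$. The lists in
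Theorems \ref{thm:nine} and \ref{thm:event}, and the pairs that we use for
Theorem \ref{thm:pair}, are all triangular when suitably ordered.

\begin{thm}[Simultaneous robustness]\label{thm:select}
Fix $\eps>0$ and triangular lists $\theta^1,\ldots,\theta^I$. Let
$\hat\vartheta^j(w)\in\theta^j(\cS_\eps)$ be fits obtained from an
independent sample. The fits need not be compatible with each other. There
is an estimator $\hat\psi$ such that, whenever $p(W)\in\cS_\eps$ almost
surely,
\[
\EE\big|\hat\psi-\Psi^{\alpha,\beta}(P)\big|\le
C\Big\{n^{-1/2}+\min_j\EE\big|\hat\vartheta^j(W)-\theta^j(p(W))\big|\Big\},
\]
where $C$ depends only on $\eps,\alpha,\beta$ and the lists.
\end{thm}

\begin{proof} See Appendix \ref{app:select}. \end{proof}

In particular, the error is of order $n^{-1/2}$ if any one list is fitted
at that rate. The construction is a tournament in the spirit of Devroye
and Lugosi (2001). Juditsky and Nemirovski (2020) treat the related
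problem of estimating a linear functional over a union of convex sets.

If all fits come from a single $\hat p(w)$, the efficient influence
function is enough. For a linear form $L$, write $L(X)$ for its value at
the point mass at $X$. The estimating equation gives the estimator
$\Pn\nabla F(\hat p(W))(X)/\Pn\ell(X)$. If $p$ and $\tilde p$ lie in a
common flat, then $\nabla F(\tilde p)(p)=F(p)$. Hence, if $\hat p$ is
fitted on an independent sample, takes values in $\cS_\eps$ and converges
in $L_1$ to $\tilde p$, the estimator is consistent provided that for
almost every $w$ some adequate list agrees at $\tilde p(w)$ and $p(w)$. We
make no such claim for the targeting algorithm of Rytgaard et al., whose
update of a wrong $Q$ may alter a correct $\kappa$.

\section{Extension to event history settings}\label{sec:event}

Let $K=2$, and replace $Y$ by a follow-up time $\tilde T\in\{1,\ldots,M\}$
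and a status $\tilde\Delta\in\{0,\ldots,J\}$, where $0$ denotes censoring.
Events precede censoring at tied times, and censoring is independent given
$(Z,A,W)$. The simplex $\cS$ now refers to the cells of
$X=(A,Z,\tilde T,\tilde\Delta)$. Define the linear forms
\begin{align*}
y_{zt}&=p(A=1,Z=z,\tilde T\ge t),\\
x_{zt}&=y_{zt}-p(A=1,Z=z,\tilde T=t,\tilde\Delta\ne0),\\
f_{zt}&=p(A=1,Z=z,\tilde T=t,\tilde\Delta=1),
\end{align*}
so that $y_{z1}=b_z$. Put
\[
c_{zt}=\frac{x_{z,t-1}}{y_{zt}}\quad(t\ge2),\qquad
H_{zt}=\frac{f_{zt}+x_{zt}H_{z,t+1}}{y_{zt}},\qquad H_{z,M+1}=0 .
\]
Here $1/c_{zt}$ is the probability of escaping censoring at time $t-1$,
and $H_{zt}$ is the remaining risk of cause 1 for a subject at risk at
time $t$. The target is $\Psi^{0,1}$ with $Q_z=H_{z1}$ and $u_z=b_zQ_z$,
which is no longer linear in $p$. Lemma \ref{lem:lower} and Theorem
\ref{thm:select} hold with the same proofs.

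Write $\rho_z=\gamma(z\mid0)/\gamma(z\mid1)$. Call $p$ \emph{regular} if
$\eta\ne\bar Q$ and, in the case $J=1$, also
$\rho_0(1-Q_0)\ne\rho_1(1-Q_1)$. The regular points form a dense open
subset of $\cS$.

\begin{thm}[Shortest adequate lists under censoring]\label{thm:event}
Every flat through a regular $p$ has codimension at least $2M$.
Consequently, every smooth adequate $\theta:\cS\to\R^k$ has $k\ge2M$. The
flats of codimension $2M$ through $p$ are exactly those spanned by the
level sets of the following lists. Take $g_1$, one of $g_0,\kappa$, and
for each $z=0,1$:
\begin{enumerate}
\item[a.] if $J\ge2$, one of $c_{zt},H_{zt}$ for each $t=2,\ldots,M$;
\item[b.] if $J=1$, the ratios $x_{z,\sigma_z(t)}/y_{zt}$,
$t=2,\ldots,M$, for an injection
$\sigma_z:\{2,\ldots,M\}\to\{1,\ldots,M\}$.
\end{enumerate}
There are $2^{2M-1}$ such flats if $J\ge2$, and $2(M!)^2$ if $J=1$.
\end{thm}

\begin{proof} See Appendix \ref{app:event}. \end{proof}

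The list made of $g_0$, $g_1$ and all $c_{zt}$ is the discrete version of
condition a.\ in Theorem 7.2 of Rytgaard et al.\ (2023). With competing
risks, the sequential choices between $c_{zt}$ and $H_{zt}$ exhaust the
shortest lists. Without competing risks, further lists appear from $M=3$
onwards. For instance, $x_{z3}/y_{z2}$ and $y_{z3}/x_{z1}$ are the
probabilities of staying event-free and uncensored over two overlapping
periods. They can take the place of the two censoring hazards, although
they determine no event hazard and no censoring hazard.

\section{Discussion}\label{sec:discussion}

Rytgaard et al.\ (2023) chose the exposed as the target population for
its relevance to policy. Theorem \ref{thm:pair} gives a statistical reason
for the same choice. With a mediator of two or three levels, giving
positive weight to both exposure groups rules out a doubly robust pair.

Several questions remain. The negative part of Theorem \ref{thm:pair}
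assumes smooth nuisance parameters. For $K\ge4$ our full-population pair
is variation independent only locally, and we do not know whether a
globally variation independent pair exists. Theorem \ref{thm:event} is
restricted to discrete time and describes only the shortest lists.
Finally, Theorem \ref{thm:select} bounds the estimation error but does not
provide confidence intervals.

\appendix

\section{Proof of Lemma \ref{lem:lower}}\label{app:lower}

Let $W$ be uniform on $N$ points. Under the first hypothesis, draw $p(w)$
independently at each point, equal to $p_i$ with probability $\lambda_i$.
Under the second, let $p(w)=\bar p$ everywhere. All these laws belong to
$\mathcal M_\eps(\theta)$.

Given distinct $W_1,\ldots,W_n$, the variables $X_1,\ldots,X_n$ are
independent with law $\bar p$ under both hypotheses. The two laws of the
sample are therefore within $n^2/(2N)$ in total variation. Under the first
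hypothesis the target converges in mean, as $N\to\infty$, to
$\psi_1=\sum_i\lambda_iF(p_i)/\ell(\bar p)$. Under the second it equals
$\psi_2=F(\bar p)/\ell(\bar p)$. Since
$|\hat\psi-\psi_1|+|\hat\psi-\psi_2|\ge|\psi_1-\psi_2|$, the two average
risks sum to at least $|\psi_1-\psi_2|\{1-n^2/(2N)\}-o(1)$. Letting
$N\to\infty$ gives \eqref{eq:lower}.

Suppose that $\theta$ is adequate. Choose a basis $p_1,\ldots,p_k$ of the
span $V$ of a level set from among the points of that set. By
\eqref{eq:lower} and homogeneity, $F(\sum_it_ip_i)=\sum_it_iF(p_i)$ for
all $t_i>0$. As $F$ is rational, it is linear on $V$.

Conversely, suppose that each level set spans a flat. Under any
$P\in\mathcal M_\eps(\theta)$ the target equals $F/\ell$ evaluated at
$\EE\,p(W)$, the marginal law of $X$. The function $F/\ell$ is Lipschitz
on $\cS_\eps$. Evaluating it at the empirical law of $X$, projected onto
$\cS_\eps$, gives an error of order $n^{-1/2}$ uniformly in $P$.

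\section{Three tools}\label{app:tools}

\paragraph{Divisibility.}
Polynomials on a linear subspace $V$ factor uniquely, and nonzero linear
forms are prime. One nonzero linear form divides another exactly when
their ratio is constant on $V$. The forms $a_z,b_z$ and the other positive
sums of cell probabilities are nonzero on any $V$ that meets $\cS$. A
rational function that is homogeneous of degree one and has no poles on
$V$ is linear.

\paragraph{The Hessian.}
Let $q$ be the quadratic term in the Taylor expansion of $F$ at $p$. It
vanishes on every flat through $p$. This way of studying linear spaces on
a variety is classical (Griffiths and Harris, 1979). We use the following
facts from linear algebra. A subspace on which $q$ vanishes has
codimension at least half the rank of $q$. In the case of equality it
contains the null space of $q$, and every covector that vanishes on it has
length zero for the dual form of $q$.

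\paragraph{A product formula.}
To compute $q$, let a tilde denote the value at the point of expansion.
For a linear form $y$ and functions $f,h$,
\begin{equation}\label{eq:product}
yfh=\tilde f\,(yh)+\tilde h\,(yf)-\tilde f\tilde h\,y
+y(f-\tilde f)(h-\tilde h).
\end{equation}
The last term contributes $y\,df\,dh$ to the quadratic term.

\medskip
Throughout the appendices, $m=\sum_za_zu_z/b_z=a\eta$.

\section{Proof of Theorem \ref{thm:pair}}\label{app:pair}

Write $\gamma_z=\gamma(z\mid1)$. The functions $(\gamma_z,o_z,Q_z)_z$,
subject to $\sum_z\gamma_z=1$, are coordinates for $(a_z,b_z,u_z)_z$ up to
scale. In these coordinates
\begin{equation}\label{eq:moments}
1/r=\sum_z\gamma_zo_z,\qquad \bar Q=\sum_z\gamma_zQ_z,\qquad
\eta/r=\sum_z\gamma_zo_zQ_z .
\end{equation}

\subsection{Existence}

The table gives the pairs, with the expressions that show each list to be
triangular. Mediator distributions are represented by $K-1$ free entries.
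\begin{center}
\begin{tabular}{lll}
\toprule
case & list & $F$\\
\midrule
$(\alpha,\beta)=(0,1)$ & $\gamma(\cdot\mid0),\ \gamma(\cdot\mid1)$
 & $\sum_z\{\gamma(z\mid0)/\gamma_z-1\}u_z$\\
 & $(Q_z)_z,\ r$ & $r\sum_zQ_za_z-u$\\[2pt]
$(\alpha,\beta)=(1,0)$ & $\gamma(\cdot\mid1),\ (Q_z-Q_0)_{z\ge1}$
 & $\sum_z(Q_z-Q_0)(a_z-\gamma_za)$\\
 & $(o_z)_z,\ \bar Q$ & $\sum_zo_zu_z-\bar Qa$\\[2pt]
$K\ge4$ & $(o_z)_z,\ r$
 & $(\alpha+\beta r)\sum_zo_zu_z-(\beta+\alpha/r)u$\\
 & $(Q_z)_z,\ \eta,\ \bar Q$ & $(\eta-\bar Q)\,\ell$\\
\bottomrule
\end{tabular}
\end{center}
For the entries that are not already ratios of linear forms, use
$Q_z-Q_0=(u_z/\gamma_z-u_0/\gamma_0)/b$ and $\eta=\sum_zQ_za_z/a$.

In each of the first two cases, the two lists together form a system of
$3K-1$ coordinates, so their joint range is open. In the third case, hold
$o$ and $Q$ fixed. By \eqref{eq:moments}, the map from $\gamma$ to
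$(1/r,\bar Q,\eta/r)$ has rank three whenever the vectors $1$, $o$, $Q$
and $(o_zQ_z)_z$ are linearly independent in $\R^K$. For $K\ge4$ this
holds if four of the points $(o_z,Q_z)$ are the corners of an
axis-parallel rectangle. The joint range then contains an open set.

\subsection{Non-existence: reduction and the Hessian}

Let $\alpha,\beta>0$ and $K\le3$, and suppose that $(\theta,\theta')$ is a
doubly robust pair. By Sard's theorem, $(\theta,\theta')$ is a submersion
on a nonempty open set. At each point $p$ of this set, the tangent spaces
of the two level sets together span the tangent space of $\cS$. By Lemma
\ref{lem:lower}, there are then two flats $V,V'$ through $p$ whose sum is
the whole space. We show that this is impossible at generic $p$, that is,
outside the zeros of finitely many nonzero rational functions.

Multiplying the cells with $A=0$ by $\alpha$ and those with $A=1$ by
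$\beta$ leaves $\eta$ and $\bar Q$ unchanged. We may therefore take
$\ell=s:=a+b$. We may also project onto the variables $(a_z,b_z,u_z)_z$,
the only ones on which $F$ depends. Both flats contain $p$, so
\begin{equation}\label{eq:codim}
\operatorname{codim}V+\operatorname{codim}V'\le3K-1,
\end{equation}
and no nonzero covector vanishes on both.

We have $F=m+ar\eta-u-b(1/r)\bar Q$ and $m=\sum_zb_zo_zQ_z$. Applying
\eqref{eq:product} to each product gives
\[
q/a=r(1+r)\sum_z\gamma_z\,do_z\,dQ_z+dr\,\zeta,\qquad
\zeta=d\eta+r^{-1}d\bar Q .
\]
Regard $do_z,dQ_z,dr,\zeta$ for the moment as independent coordinates on
$\R^{2K+2}$. The form is nondegenerate there. Up to a constant factor, the
only nonzero pairings of its dual form are
\[
\langle do_z,dQ_z\rangle=\frac1{r(1+r)\gamma_z},\qquad
\langle dr,\zeta\rangle=1 .
\]
Put $e_z=Q_z(ro_z+1/r)$. Differentiating \eqref{eq:moments} shows that
$\sum_zo_z\,d\gamma_z=\xi$ and $\sum_ze_z\,d\gamma_z=\chi$, where
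\begin{align*}
\xi&=-r^{-2}dr-\sum_z\gamma_z\,do_z,\\
\chi&=\zeta-\frac{\eta}{r}\,dr-r\sum_z\gamma_zQ_z\,do_z
-\sum_z\gamma_z(ro_z+1/r)\,dQ_z .
\end{align*}
Clearly $\langle\xi,\xi\rangle=\langle dr,dr\rangle
=\langle dr,\xi\rangle=0$ and $\langle dr,\chi\rangle=1$. By
\eqref{eq:moments},
\begin{equation}\label{eq:pairings}
\langle\xi,\chi\rangle=-\frac1{r^2}+\frac{1+1/r}{r(1+r)}=0,\qquad
\langle\chi,\chi\rangle=2\Big(\frac{\eta+\bar Q/r}{1+r}-\frac\eta r\Big)
=\frac{2(\bar Q-\eta)}{r(1+r)} .
\end{equation}
We assume from now on that $\eta\ne\bar Q$ and that the $o_z$ are
distinct.

\subsection{Two levels}

The five covectors $do_z,dQ_z,dr$ are independent. The only relation among
the six covectors is $\chi-\lambda\xi=0$, where
$\lambda=(e_1-e_0)/(o_1-o_0)$. Thus $q$ is the restriction of a
nondegenerate form on $\R^6$ to the kernel of $\chi-\lambda\xi$. By
\eqref{eq:pairings} this covector has nonzero length, so $q$ has rank
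five. Every flat through $p$ therefore has codimension at least three,
which contradicts \eqref{eq:codim}.

\subsection{Three levels}

We will use the test point $\gamma=(\frac13,\frac13,\frac13)$,
$o=(1,2,3)$, $Q=(\frac13,\frac23,\frac13)$ to check that certain rational
functions are not identically zero. At this point $r=\frac12$,
$\eta=\bar Q=\frac49$ and $e=(\frac56,2,\frac76)$.

The determinant $\det(1,o,e)$ is nonzero at the test point, and hence
generically. Then $\xi$ and $\chi$ span the differentials of $\gamma$, the
eight covectors $do_z,dQ_z,dr,\zeta$ are independent, and $q$ has rank
eight. By \eqref{eq:codim}, both $V$ and $V'$ have codimension exactly
four. We show that $r$ is constant on every flat of codimension four
through $p$. Then $dr$ vanishes on both $V$ and $V'$, which is the desired
contradiction.

Let $V$ be such a flat. Every covector that vanishes on $V$ has length
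zero. A covector $\sum_zh_z\,d\gamma_z$ is a combination of $\xi$ and
$\chi$ in which $\chi$ has the coefficient
\[
\mu=\det(1,o,h)/\det(1,o,e).
\]
By \eqref{eq:pairings} its squared length is
$\mu^2\langle\chi,\chi\rangle$. Let $D_z\ne0$ be the cofactors of the last
column of $(1,o,h)$. They depend on $o$ only. For
$d\log(b_z/b)=d\log\gamma_z$ the numerator of $\mu$ is $D_z/\gamma_z$, and
for $d\log(b_z/b_{z'})$ it is $D_z/\gamma_z-D_{z'}/\gamma_{z'}$. Both are
generically nonzero. Next,
\[
d\log(b_z/s)=d\log\gamma_z+\frac{dr}{r(1+r)}
\quad\text{has squared length}\quad
\frac{2\mu\{\mu(\bar Q-\eta)+1\}}{r(1+r)},
\]
where $\mu\neq0$ is the coefficient for $d\log\gamma_z$. The factor in
braces equals one at the test point, so this length is generically nonzero
too. It follows that, on $V$, no $b_z$ is proportional to $b$, to $s$, or
to another $b_{z'}$.

Now consider the identity
\[
s\sum_z\frac{a_zu_z}{b_z}=aF+\frac{asu}{b}.
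\]
On $V$ the right side has no pole at $b_z$. Hence $b_z$ divides $a_zu_z$,
and one of $o_z,Q_z$ is constant. This holds for each $z$, so $m$ is
linear on $V$.

Suppose that $r$ is not constant on $V$. Then $a,b,s$ are pairwise
non-proportional. Since $F=sm/a-su/b$ is linear, $a$ divides $m$ and $b$
divides $u$. Thus $\eta$ and $\bar Q$ are constant as well. Modulo the
$do_z$ and $dQ_z$,
\[
d\bar Q\equiv\sum_zQ_z\,d\gamma_z,\qquad
d\eta\equiv r\sum_zo_z(Q_z-\eta)\,d\gamma_z .
\]
The vectors $1$, $Q$ and $(o_z(Q_z-\eta))_z$ are generically independent,
because at the test point the last of them is $(-1,4,-3)/9$. So five
independent covectors vanish on $V$, although its codimension is four.
Hence $r$ is constant on $V$, and the proof is complete.

\section{Proofs of Theorem \ref{thm:nine} and Corollary \ref{cor:blocks}}
\label{app:nine}

Here $F=b\eta-u$, so $F$ is linear on a subspace exactly when $b\eta$ is.
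Put $v_z=bQ_z=u_z/\gamma(z\mid1)$.

\subsection{Sufficiency}

Once $g_1$ is fixed, $v_0$ and $v_1$ are linear forms. Moreover,
\[
g_0=a_1/a,\qquad \kappa=(v_1-v_0)/a,\qquad
b\eta=v_0+g_0(v_1-v_0)=v_0+\kappa a_1 .
\]
So the lists (I) are triangular. Once one of $Q_z,o_z$ is fixed for each
$z$, the function $m$ is linear, since $a_zu_z/b_z=Q_za_z=o_zu_z$. As
$r=b/a$, $\eta=m/a$ and $b\eta=rm$, the lists (II) are triangular too. A
level set on which one of these lists is constant therefore spans a flat.

\subsection{Necessity}\label{app:necessity}

Let $V$ be a flat. If $g_1$ is constant on $V$, then $v_0$ and $v_1$ are
linear and $b\eta=v_0+a_1(v_1-v_0)/a$. Hence $a$ divides $a_1$ or
$v_1-v_0$, and a list (I) is constant.

If $g_1$ is not constant, then $b_0,b_1,b$ are pairwise non-proportional
on $V$. In the polynomial identity
\[
b\,(a_0u_0b_1+a_1u_1b_0)=(b\eta)\,a\,b_0b_1,
\]
the prime $b_z$ must then divide $a_zu_z$. So one of $o_z,Q_z$ is constant
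for each $z$, and $m$ is linear. Since $b\eta=bm/a$ is linear, $a$ divides
$b$ or $m$. Thus a list (II) is constant. Together with Lemma
\ref{lem:lower}, this proves the first assertion.

\subsection{The number of maximal flats}

Let $\eta\ne\bar Q$ at $p$, so that $o_0\ne o_1$ and $Q_0\ne Q_1$. The
list $(o_0,o_1,r)$ determines $g_1$ by \eqref{eq:moments}, and then
$g_0=rg_1o_1$. Its flat thus lies in that of $(g_1,g_0)$. We show that
there are no inclusions among the other nine.

The annihilator of the flat of a triangular list is spanned by the
differentials of its entries. Use the coordinates $(g_1,o_0,o_1,Q_0,Q_1)$.
All five partial derivatives of $\eta$ are nonzero, and those in $o_0$ and
$o_1$ have opposite signs. The partial derivatives of $r$ in $g_1,o_0,o_1$
are nonzero, the last two have the same sign, and those in $Q_0,Q_1$
vanish.

It follows that each of the seven remaining lists (II) has an annihilator
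of dimension three, and that the only coordinate differentials in it are
those of the first two entries. In particular it does not contain $dg_1$.
Two such lists with the same first two entries also have different
annihilators. If some $o_z$ is an entry, then $d\eta$ and $dr$ are
distinguished by their $dQ_z$ components, and otherwise by the signs just
noted. The two lists (I) have annihilators of dimension two that contain
$dg_1$. These differ because $d\kappa$ involves $dQ_1$ and $dg_0$ does
not. So none of the nine annihilators contains another.

\subsection{Proof of Corollary \ref{cor:blocks}}

For $\Psi^{0,1}$, adequacy of $\gamma$ and of $(\pi,Q)$ is part of Theorem
\ref{thm:nine}. Consider a level set of $\pi$ or of $Q$ through a point
with $\eta\ne\bar Q$. On it $g_1$ varies, which excludes (I). It imposes
at most two constraints on the five coordinates, which excludes (II).

For $\Psi^{1,1}$, the pair $(\pi,\gamma)$ determines $(o_0,o_1,r)$, and
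$(\gamma,Q)$ determines $(Q_0,Q_1,\eta,\bar Q)$. Both lists are triangular
by Appendix \ref{app:pair}. The pair $(\pi,Q)$ is adequate because
$F=(1+r)\sum_zQ_za_z-(1+1/r)u$. If one of $\pi,\gamma,Q$ were adequate
alone, it would form a doubly robust pair with the other two, contrary to
Theorem \ref{thm:pair}.

\section{Proof of Theorem \ref{thm:select}}\label{app:select}

Constants below depend only on $\eps,\alpha,\beta$ and the lists. For a
triangular list, $p\in\cS_\eps$ and $\vartheta\in\theta(\cS_\eps)$,
\[
R_i(p;\vartheta)/\delta_i(p)=\theta_i(p)-\vartheta_i
+O\Big(\sum_{i'<i}|\theta_{i'}(p)-\vartheta_{i'}|\Big).
\]
By induction on $i$, and by \eqref{eq:triangular},
\begin{equation}\label{eq:residual}
|R(p;\vartheta)|\le C|\theta(p)-\vartheta|,\qquad
|F(p)-L(p;\vartheta)|\le C|\theta(p)-\vartheta|\le C'|R(p;\vartheta)| .
\end{equation}

Condition on the fits. Write $L^j$ and $R^j$ for the forms of list $j$ at
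$\vartheta=\hat\vartheta^j(w)$. By \eqref{eq:residual},
$L^j-L^k\le C'(|R^j|+|R^k|)$ on $\cS_\eps$. Write the two norms as maxima
over balls and apply von Neumann's minimax theorem. This gives vectors
$\lambda_{jk}(w)$ and $\mu_{jk}(w)$, of norm at most $C'$, such that
\begin{equation}\label{eq:multipliers}
L^j-L^k\le\lambda_{jk}\cdot R^j+\mu_{jk}\cdot R^k\quad\text{on }\cS_\eps .
\end{equation}
The feasible pairs form a compact convex set with a closed graph in the
fitted values. We take the pair of least norm, which is measurable in $w$
and depends only on the fits. Define
\[
S_j=\max_k\max\big\{|\Pn\lambda_{jk}\cdot R^j(X)|,\
|\Pn\mu_{kj}\cdot R^j(X)|\big\}.
\]
Let $\hat\jmath$ minimize $S_j$, and put
$\hat\psi=\Pn L^{\hat\jmath}(X)/\max\{\Pn\ell(X),\eps(\alpha+\beta)\}$.

Let $G_n$ be the largest deviation $|(\Pn-P)h|$ over the finitely many
bounded functions $h$ that appear here, including all $L^j(X)$ and
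$\ell(X)$. Then $\EE G_n\le Cn^{-1/2}$. Put
$E_k=P|\hat\vartheta^k(W)-\theta^k(p(W))|$. Apply \eqref{eq:multipliers}
at $p(W)$ in both directions. For every $k$,
\[
|PL^{\hat\jmath}(X)-PL^k(X)|\le S_{\hat\jmath}+S_k+2G_n\le2S_k+2G_n .
\]
By \eqref{eq:residual}, $S_k\le CE_k+G_n$ and
$|PL^k(X)-\EE F(p(W))|\le CE_k$. The numerator of $\hat\psi$ thus has
error at most $C(E_k+G_n)$. The denominator has error at most $G_n$,
because $P\ell(X)\ge\eps(\alpha+\beta)$. Taking expectations proves the
theorem.

\section{Proof of Theorem \ref{thm:event}}\label{app:event}

Put $U_{zt}=y_{zt}H_{zt}$. Then $u_z=U_{z1}$, $U_{zM}=f_{zM}$ and
\begin{equation}\label{eq:recursion}
U_{z,t-1}=f_{z,t-1}+\frac{x_{z,t-1}U_{zt}}{y_{zt}}
=f_{z,t-1}+y_{zt}c_{zt}H_{zt}.
\end{equation}
The poles of $U_{zt}$ are among the $y_{zt'}$ with $t'>t$. When $J=1$ we
also have
\begin{equation}\label{eq:km}
b_z-u_z=\prod_{t=1}^Mx_{zt}\Big/\prod_{t=2}^My_{zt}.
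\end{equation}
Finally, $F=\sum_z\omega_zu_z$ with
$\omega_z=\rho_z-1=(ba_z-ab_z)/(ab_z)$. We call the entries described in
a.\ and b.\ the time entries of a list.

\subsection{The lists give distinct flats of codimension $2M$}

Fixing the time entries makes each $u_z$ linear. For $J\ge2$ this follows
from \eqref{eq:recursion}, going backwards in $t$, and for $J=1$ from
\eqref{eq:km}. With the time entries placed first, the lists are then
triangular by Appendix \ref{app:nine}.

For every $J$, the functions
\begin{equation}\label{eq:coordinates}
b,\ r,\ g_0,\ g_1,\ Q_0,\ Q_1,\quad c_{zt},\ H_{zt}\quad(z=0,1,\ t\ge2)
\end{equation}
have independent differentials. Indeed, $b,r,g_0,g_1$, the censoring
hazards and the cause-specific hazards are part of a coordinate system.
The map from the cause 1 hazards to $(H_{zt})_{t\ge1}$ has a triangular
Jacobian with diagonal entries $1-H_{z,t+1}>0$. For $J\ge2$ this shows
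that the lists give distinct flats of codimension $2M$. Their number is
$2\cdot2^{2(M-1)}$.

For $J=1$, the forms $a_z,y_{zt},x_{zt}$ are linearly independent. By
\eqref{eq:km}, $1-Q_z$ involves the one $x_{zt}$ that occurs in no time
entry, and each time entry involves its own $y_{zt}$. So the time entries
and $r,g_0,g_1,Q_0,Q_1$ have independent differentials, and the
codimension is again $2M$. Multiplying $y_{zt}$ and $x_{z,\sigma_z(t)}$ by
a common factor changes no entry of the list. Hence $x_{zt'}/y_{zt}$ is
constant on the flat only for $t'=\sigma_z(t)$, and the flat determines
$\sigma_0$ and $\sigma_1$. It also determines the choice between $g_0$ and
$\kappa$, by the independence just shown. There are $M!$ injections for
each $z$, and so $2(M!)^2$ flats.

\subsection{The lower bound on the codimension}

Apply \eqref{eq:product} to $b\eta=v_0+ag_0\kappa$, then to
$v_z=b_z(b/b_z)Q_z$, and then to \eqref{eq:recursion}. The result is
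\[
q=a\,dg_0\,d\kappa-b\,dg_1\,(\rho_1dQ_1-\rho_0dQ_0)
+\sum_z\omega_z\sum_{t=2}^M\Big(\prod_{t'=2}^{t-1}c_{zt'}\Big)
y_{zt}\,dc_{zt}\,dH_{zt}.
\]
At a regular $p$ we have $\omega_z\ne0$, and $d\kappa$ has a nonzero $dr$
component. By \eqref{eq:coordinates}, the $4M$ covectors in this
expression are independent. So $q$ has rank $4M$, and every flat through
$p$ has codimension at least $2M$.

A smooth adequate $\theta:\cS\to\R^k$ has maximal rank on an open set,
which contains a regular point. The level set through that point spans a
flat of codimension at most $k$. Hence $k\ge2M$.

\subsection{Flats of codimension $2M$}

Let $V$ be such a flat through a regular $p$. It contains the null space
$\mathcal N$ of $q$, which is the common kernel of the $4M$ covectors. The
subspace $\mathcal N$ contains $p$, and the ratios $g_0,g_1,c_{zt}$ are
constant on it.

\paragraph{Step 1.}
We claim that, on $\mathcal N$, a form $y_{zt}$ with $t\ge2$ is not
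proportional to $a$, to $b$, or to any $y_{1-z,t'}$ with $t'\ge2$. If
$J\ge2$, it is also not proportional to $y_{zt'}$ for $t'\ne t$.

For $J\ge2$ the forms $a_z,y_{zt},x_{zt},f_{zt}$ are linearly independent.
With coefficients evaluated at $p$, take a vector at which
\[
y_{zt}=1,\qquad x_{z,t-1}=c_{zt},\qquad f_{zt}=H_{zt},\qquad
f_{z,t-1}=-c_{zt}H_{zt},
\]
and at which the rest of these forms vanish. Moving from $p$ along this
vector changes none of the functions \eqref{eq:coordinates}. So it lies in
$\mathcal N$, and the claim follows.

For $J=1$, use \eqref{eq:coordinates} to choose a vector with
$dQ_z=1/\rho_z$ and $d\kappa=0$, along which $b,g_0,g_1$ and all
$c_{zt},H_{zt}$ with $t\ge2$ have derivative zero. It lies in
$\mathcal N$. Put $h_z=1/\{\rho_z(1-Q_z)\}$, so that $h_0\ne h_1$ by
regularity. Since $1-H_{zt}=(1-H_{z,t+1})x_{zt}/y_{zt}$, along this vector
\[
d\log b=0,\qquad d\log y_{zt}=-h_z\quad(t\ge2),\qquad
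d\log a=\frac{dQ_1-dQ_0}{Q_1-Q_0}.
\]
Moreover, $d\log a+h_z=(h_1-h_0)(1-Q_{1-z})/(Q_1-Q_0)\ne0$. The claim
follows in this case too.

\paragraph{Step 2.}
Each $u_z$ is linear on $V$. To see this, note that on $\mathcal N$ the
numerators and denominators of $\omega_0$ and $\omega_1$ are nonzero
multiples of $ab$. Divisibility on $V$ would persist on $\mathcal N$. So,
by Step 1, a prime $y_{zt}$ with $t\ge2$ divides none of them on $V$, and
it is not a pole of $u_{1-z}$. Therefore
$u_z=(F-\omega_{1-z}u_{1-z})/\omega_z$ has no pole at $y_{zt}$. It has no
other possible poles, so it is linear.

\paragraph{Step 3.}
The time entries of some list are constant on $V$. For $J=1$, unique
factorization in \eqref{eq:km} matches each $y_{zt}$, $t\ge2$, with its
own proportional factor $x_{z,\sigma_z(t)}$.

For $J\ge2$ we go forwards in $t$. Suppose that $U_{z,t-1}$ is linear. By
\eqref{eq:recursion}, $x_{z,t-1}U_{zt}=(U_{z,t-1}-f_{z,t-1})y_{zt}$, so
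$U_{zt}$ can have a pole only at $x_{z,t-1}$. Its poles are also among the
$y_{zt'}$ with $t'>t$. On $\mathcal N$ the form $x_{z,t-1}$ is
proportional to $y_{zt}$, and hence to none of these. So $U_{zt}$ is
linear. Then $y_{zt}$ divides $x_{z,t-1}$ or $U_{zt}$, which means that
$c_{zt}$ or $H_{zt}$ is constant.

\paragraph{Step 4.}
Since $u_0$ and $u_1$ are linear on $V$, the argument of Appendix
\ref{app:necessity} applies, and a list (I) or (II) is constant on $V$.
At a regular point the three entries of a list (II) have independent
differentials. Together with the $2M-2$ time entries they would give
codimension at least $2M+1$. So a list (I) is constant. Thus $V$ lies in
one of the flats in the theorem, and equals it because the codimensions
agree.

\section*{References}
\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}\small

Chen, H. Y. (2007). A semiparametric odds ratio model for measuring
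association. \emph{Biometrics} 63, 413--421.

Devroye, L. and Lugosi, G. (2001). \emph{Combinatorial Methods in Density
Estimation}. Springer.

Griffiths, P. and Harris, J. (1979). Algebraic geometry and local
differential geometry. \emph{Annales scientifiques de l'\'Ecole Normale
Sup\'erieure} 12, 355--452.

Juditsky, A. and Nemirovski, A. (2020). Near-optimal recovery of linear
and $N$-convex functions on unions of convex sets. \emph{Information and
Inference} 9, 423--453.

Luedtke, A. R., Sofrygin, O., van der Laan, M. J. and Carone, M. (2017).
Sequential double robustness in right-censored longitudinal models.
arXiv:1705.02459.

Micali, N., Daniel, R. M., Ploubidis, G. B. and De Stavola, B. L. (2018).
Maternal prepregnancy weight status and adolescent eating disorder
behaviors. \emph{Epidemiology} 29, 579--589.

Molina, J., Rotnitzky, A., Sued, M. and Robins, J. M. (2017). Multiple
robustness in factorized likelihood models. \emph{Biometrika} 104,
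561--581.

Qi, Z. and Zhang, Y. (2026). Quadruply robust methods for causal mediation
analysis. arXiv:2601.22592.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality
appropriate (CODA) asymptotic theory for semi-parametric models.
\emph{Statistics in Medicine} 16, 285--319.

Robins, J. M. and Rotnitzky, A. (2001). Comment on ``Inference for
semiparametric models: some questions and an answer''. \emph{Statistica
Sinica} 11, 920--936.

Rotnitzky, A., Robins, J. M. and Babino, L. (2017). On the multiply robust
estimation of the mean of the g-functional. arXiv:1705.08582.

Rytgaard, H. C. W., M\o ller, A. L. and Gerds, T. A. (2023). Nonparametric
estimation of the interventional disparity indirect effect among the
exposed. arXiv:2305.10095.

Tchetgen Tchetgen, E. J. and Shpitser, I. (2012). Semiparametric theory
for causal mediation analysis: efficiency bounds, multiple robustness and
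sensitivity analysis. \emph{Annals of Statistics} 40, 1816--1845.

Ying, A. (2024). A geometric perspective on double robustness by
semiparametric theory and information geometry. arXiv:2404.13960.

Zhou, X. (2022). Semiparametric estimation for causal mediation analysis
with multiple causally ordered mediators. \emph{Journal of the Royal
Statistical Society, Series B} 84, 794--821.

\endgroup
\end{document}
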